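# Limits and Exact Rates of Annealed UCB Tuning for Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive Hamiltonian Monte Carlo sampler of Wang, Mohamed and de Freitas is tuned by an upper confidence bound rule that is annealed twice. Its exploration weight $c_i$ tends to zero, and it is consulted only with probability $p_i$. We ask what such a rule converges to. Under the Gaussian process model that the rule assumes, the answer is governed by $\lambda_i=p_i^{-1/2}+c_i\sqrt i$. The parameters always converge. Unless the run ends on the boundary or never moves, the limiting step size is almost surely a strict local maximizer if $\lambda_i\to\infty$, and almost surely not even stationary if $\lambda_i$ is bounded. For polynomial schedules the error is $\lambda_i^{-1/2}$, with upper and lower bounds that match in the exponent. For the published schedule the exponent is exactly $1/8$, and it is due entirely to the rarity of adaptation.

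## 1. Introduction

The performance of Hamiltonian Monte Carlo (HMC) depends sharply on its step size $\epsilon$ and its number of leapfrog steps $L$. Wang, Mohamed and de Freitas (2013) tune both by Bayesian optimization throughout the run, so that a poor setting is never locked in. They damp the optimizer in two ways: the exploration bonus shrinks to zero, and a coin decides, ever more rarely, whether the parameters may change. They prove that the sampler is ergodic, and concede that the damping may cause premature exploitation. Whether the damped optimizer optimizes anything is left open.

Existing theory does not cover this regime. The guarantees for the Gaussian process upper confidence bound (UCB) rule in Srinivas et al. (2010) need a growing exploration weight. Local Bayesian optimization reaches stationary points by spending queries on estimating the gradient (Wu et al., 2023; Fan et al., 2024). Rules without exploration fail with positive probability in various parametric and finite models (Lai and Robbins, 1982; den Boer and Zwart, 2014; Keskin and Zeevi, 2018; Slivkins et al., 2025). The closest rate we know is that of Fan, Tan and Wei (2025): for linear rewards on a ball, UCB with a *large* weight $c$ has error of order $(c\sqrt i)^{-1/2}$.

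We describe the algorithm in Section 2 and its posterior in Section 3. Our contributions are as follows.

- We prove that the parameters converge for every vanishing exploration weight, and locate the threshold at which the limit changes from non-stationary to locally optimal (Section 4).
- We find the exact convergence exponent, $\frac14\max\{\theta,1-2\kappa\}$, for schedules $p_i\asymp i^{-\theta}$ and $c_i=i^{-\kappa+o(1)}$ (Section 4).
- We show that in the published algorithm the coin does the exploring. Removing the bonus leaves the exponent unchanged, whereas removing the coin makes the rate logarithmic at best (Section 5).

## 2. Annealed Bayesian Optimization

Let $\Gamma=[\epsilon_-,\epsilon_+]\times\Lambda$, where $\Lambda$ is a finite set of values of $L$. A *slice* is a set with $L$ fixed. For points $x,y$, we write $x-y$ for the difference of their step sizes, and derivatives are taken in $\epsilon$. After rescaling $\epsilon$, the Gaussian ARD kernel is
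$$k(x,y)=\exp\{-(x-y)^2/2-(L_x-L_y)^2/(2\ell^2)\}.$$

We adopt the statistical model of Wang et al. The objective is $f\sim GP(0,k)$, and rewards carry independent $\mathcal N(0,\sigma_{\rm e}^2)$ noise.

> **Algorithm 1.** For $i=1,2,\dots$:
> 1. Observe a noisy value $r_i$ of $f(\gamma_i)$, where $\gamma_i=(\epsilon_i,L_i)$.
> 2. Compute the posterior mean $\mu$ and standard deviation $\sigma$ of $f$.
> 3. With probability $p_i$, independently of everything else, *adapt*: choose $\gamma_{i+1}\in\arg\max_\Gamma(\mu+c_i\sigma)$. Otherwise set $\gamma_{i+1}=\gamma_i$.

Throughout, $p_i$ is deterministic and nonincreasing, with $\sum p_i=\infty$. The weights $c_i\ge0$ may depend on the history, and $c_i\to0$ almost surely (a.s.). Finitely many adaptations may use any other measurable function of the history, which allows for an initial design.

The published algorithm has $p_i\asymp i^{-1/2}$. Its bonus has order $p_i\sqrt{\log i}$, and it divides $\mu$ by a constant times $\max_{j\le i}r_j\sim\sigma_{\rm e}\sqrt{2\log i}$. It is therefore Algorithm 1 with $c_i\asymp i^{-1/2}\log i$.

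## 3. The Posterior Between Adaptations

The adaptations divide the run into blocks $n=0,1,\dots$. Block $n$ uses a point $x_n$ and has weight $t_n=(\text{its length})/\sigma_{\rm e}^2$. Let $T_n=\sum_{j<n}t_j$, and let $\mathcal F_n$ be the history up to the choice of $x_n$. A subscript $n$, $j$ or $m$ on $\mu,\sigma,c,\lambda$ refers to the start of that block. Posterior moments are random functions, which we may evaluate at random points. Put
$$w_n(y)^2=\operatorname{Var}_nf'(y),\qquad q_n(y)=\operatorname{Cov}_n(f(y),f'(y))=\tfrac12(\sigma_n^2)'(y).$$
Let $s_n,W_n,Q_n$ be the values of $\sigma_n,w_n,q_n$ at $x_n$.

**Updates.** With $g_n(y)=\operatorname{Cov}_n(f(y),f(x_n))/\sqrt{s_n^2+1/t_n}$,
$$\mu_{n+1}=\mu_n+\xi_ng_n,\qquad \operatorname{Cov}_{n+1}=\operatorname{Cov}_n-g_n\otimes g_n,\tag{1}$$
where $\xi_n$ is standard normal given $(\mathcal F_n,t_n)$. The update divides every covariance with $f(x_n)$ by $1+t_ns_n^2$. We write $b_n=g_n'(x_n)=Q_n/\sqrt{s_n^2+1/t_n}$.

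By martingale convergence in $C^r$, the posterior mean and covariance converge a.s., uniformly on $\Gamma$ with all derivatives. Given $\mathcal F_\infty$, $f$ is Gaussian with the limiting moments (cf. Bect et al., 2019). In particular $f=\mu_\infty$ wherever $\sigma_\infty=0$, and likewise for derivatives.

The prior standard deviations of $f,f',f''$ are $1,1,\sqrt3$. Hence $\sigma_n$ is 1-Lipschitz, $w_n$ is 2-Lipschitz, and within a slice
$$\operatorname{sd}_n\big(f(y)-f(x)-(y-x)f'(x)\big)\le(y-x)^2.\tag{2}$$

**Energy.** Let $H$ be the reproducing kernel Hilbert space of $k$. Fix any point $y$. A function lies in $H$ exactly when, on each slice, it has the form $e^{-(x-y)^2/2}\sum_ra_r(x-y)^r$ with $\sum r!\,a_r^2<\infty$. Thus a zero on one slice can be divided out without leaving $H$.

The squared Cameron–Martin norm of posterior $n$ is the *energy*
$$\mathcal E_n(h)=\|h\|_H^2+\sum_{j<n}t_jh(x_j)^2.$$
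For a linear combination $\psi$ of values and derivatives, $\operatorname{Var}_n\psi(f)=\max\{\psi(h)^2:\mathcal E_n(h)\le1\}$. By weak compactness this also holds for $n=\infty$. Testing with $k(\cdot,y)$ and $(\cdot-y)k(\cdot,y)$ gives
$$\sigma_n(y)^2\ge\frac1{1+\sum_{j<n}t_jk(x_j,y)^2}\ge\frac1{1+T_n},\qquad w_n(y)^2\ge\frac1{1+\sum_{j<n}t_j(x_j-y)^2}.\tag{3}$$
By Cauchy–Schwarz, a set $E$ of blocks before $n$ with total weight $t(E)$ satisfies
$$\operatorname{sd}_n\Big(\sum_{j\in E}t_jf(x_j)/t(E)\Big)\le t(E)^{-1/2}.\tag{4}$$
An interior maximizer $x_n$ has $\mu_n'(x_n)=-c_nQ_n/s_n$, so
$$|\mu_n'(x_n)|\le c_n\min\{W_n,\ \sqrt{1+T_n}\,|Q_n|\}.\tag{5}$$

**Two null events.** Bulinskaya's lemma says that a $C^1$ random field from $\mathbb R^d$ to $\mathbb R^{d+1}$ with locally bounded densities a.s. has no zero (Azaïs and Wschebor, 2009, Proposition 6.11). Consequently, a.s. the critical points of $f$ are nondegenerate, and $f$ takes distinct values at distinct critical or boundary points.

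Fatou's lemma gives the second:

**(N)** If $\sup_n\mathbb P(|Y_n|\le\delta)\to0$ as $\delta\to0$, then $\mathbb P(Y_n\to0)=0$.

This applies whenever each $Y_n$ is conditionally normal with unit variance.

**Block lengths.** Suppose $p_i\asymp i^{-\theta}$ with $0\le\theta<1$, and put $\tau_n=(1+T_n)^\theta$. Independence of the coins gives
$$\mathbb P(t_n\le\delta\tau_n\mid\mathcal F_n)\le C\delta,\qquad\mathbb P(t_n>y\tau_n\mid\mathcal F_n)\le Ce^{-y^{1-\theta}/C}.\tag{6}$$
By the strong law and the conditional Borel–Cantelli lemma, a.s. $T_n\asymp n^{1/(1-\theta)}\asymp n\tau_n$ and $t_n\le\tau_nn^{o(1)}$. Moreover, for $0<\delta<1$, only $O(n^{1-\delta})$ indices $j\le n$ have $t_j<\tau_jj^{-\delta}$.

**Conventions.** Unless stated otherwise, constants in $\lesssim$ may depend on the run. Hypotheses that hold for all large $n$ are localized in the usual way. We take a countable union over rational intervals, constants and starting indices, and discard the run when a hypothesis first fails.

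## 4. Analysis of Convergence

We need two definitions.

**Definition 1 (Blind point).** A limit point $y$ of $(x_n)$ is *blind* if $w_\infty(y)>0$.

**Definition 2 (Flat posterior).** Let $J$ be an interval in the interior of a slice, and let $W>0$. Posterior $n$ is *$W$-flat on $J$* if $\operatorname{Cov}_n(f'(y),f'(\tilde y))$ and $q_n'(y)$ lie in $[W^2/2,2W^2]$ for all $y,\tilde y\in J$. If $q_n$ then has a zero in $J$, we call it the *pivot* $z_n$ and put $G_n=\mu_n'(z_n)$.

**Theorem 3.** *The parameters $\gamma_i$ converge a.s. to a limit $x_*=(\epsilon_*,L_*)$. Let $\mathcal I$ be the event that $\epsilon_*$ is interior and the $\epsilon_i$ are not all equal. Put $\lambda_i=p_i^{-1/2}+c_i\sqrt i$. The following hold a.s. on $\mathcal I$.*

*(a) If $\lambda_i\to\infty$, then $f'(x_*)=0$ and $f''(x_*)<0$.*

*(b) If $\lambda_i$ is bounded, then $f'(x_*)\ne0$.*

*(c) Let $p_i\asymp i^{-\theta}$ with $0\le\theta<1$. Let $c_i=i^{-\kappa+o(1)}$ with $\kappa\ge0$, or $c_i\equiv0$ and $\kappa=\infty$. If $\lambda_i\to\infty$, then*
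$$|\epsilon_i-\epsilon_*|\le\lambda_i^{-1/2}\,i^{o(1)}\qquad\text{and}\qquad\limsup_i\lambda_i^{1/2}|\epsilon_{i+1}-\epsilon_*|>0.$$
*In particular,*
$$\limsup_i\frac{\log|\epsilon_i-\epsilon_*|}{\log i}=-\frac14\max\{\theta,\,1-2\kappa\}.$$

The idea is as follows. An observation at the pivot says nothing about the slope there, so the optimizer stalls when $G_n\to0$. Each block multiplies $G_n$ by roughly $1+\nu\xi_n$, where $\nu\asymp\sqrt{t_n}\,W_n^2$. Such a product collapses when $\nu$ is small and explodes when $\nu$ is large. Long blocks therefore end a stall once $p_i^{-1/2}W_n^2$ is large. The bonus does so once its curvature, about $c_i\sqrt i\,W_n^2$, is large. The rest of this section is the proof.

### 4.1. The pivot

**Lemma 4.** *Almost surely, if $n\ge1$ and $\mu_n'(y)=q_n(y)=0$ for some $y\in\Gamma$, then $x_j-y=0$ for all $j<n$.*

*Proof.* On each slice, extended to the real line, $\sigma_n^2$ is analytic, is less than 1, and tends to 1 at infinity. So $q_n$ has finitely many zeros in $\Gamma$, and they are determined by $(\mathcal F_{n-1},t_{n-1})$.

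By (1), a.s. $\mu_n'$ vanishes at such a zero $y$ only if $g_{n-1}'(y)=\mu_{n-1}'(y)=0$. In that case $q_{n-1}(y)=0$ too. By induction $g_j'(y)=0$ for all $j<n$, so $w_n(y)=w_0(y)$. Hence $f'(y)$ is uncorrelated with every $f(x_j)$ under the prior, which means $x_j-y=0$. ∎

**Lemma 5.** *Suppose posterior $n$ is $W$-flat on $J$, the point $x_n$ maximizes $\mu_n+c_n\sigma_n$, and $J$ contains all points within $6|Q_n|/W^2$ of $x_n$. Then $z_n$ exists and*
$$|G_n|\le4\sup_J|\mu_n''|\,|Q_n|/W^2.$$
*If posterior $n+1$ is also $W$-flat on $J$, then $z_{n+1}$ exists. Given $(\mathcal F_n,t_n)$, the variable $G_{n+1}$ is then normal, with mean $\mu_n'(z_{n+1})$ and standard deviation in $[|b_n|/4,\,4|b_n|]$.*

*Proof.* Since $q_n'\ge W^2/2$, the pivot exists and $D=|x_n-z_n|\le2|Q_n|/W^2$. Flatness gives $\sigma_n(z_n\pm2D)\ge\sigma_n(x_n)$, so optimality gives $\mu_n(z_n\pm2D)\le\mu_n(x_n)$. Thus $\mu_n'$ vanishes within $2D$ of $z_n$; if $D=0$, use (5). The first claim follows.

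Since $|q_{n+1}(x_n)|\le|Q_n|$, the pivot $z=z_{n+1}$ exists. It is determined by $(\mathcal F_n,t_n)$, and $G_{n+1}=\mu_n'(z)+g_n'(z)\xi_n$. If $Q_n=0$, then $z=x_n$ and $g_n'(z)=0$. Otherwise
$$\frac{g_n'(z)}{b_n}=\frac{\operatorname{Cov}_{n+1}(f'(z),f(x_n))}{q_{n+1}(x_n)}=\frac{\int_z^{x_n}\operatorname{Cov}_{n+1}(f'(z),f'(y))\,dy}{\int_z^{x_n}q_{n+1}'(y)\,dy}\in[\tfrac14,4].\qquad∎$$

### 4.2. The limit

**Proposition 6.** *The sequence $x_n$ converges a.s. If its limit $x_*$ is blind, then $\sum t_nd_n^2<\infty$, where $d_n=|x_n-x_*|$.*

*Proof.* Let $Z$ be the set of limit points. Since $c_n\to0$, each of them maximizes $\mu_\infty$. Every function of finite energy $\mathcal E_\infty$ vanishes on $Z$, so $\sigma_\infty=0$ on $Z$. Hence $f$ is constant on $Z$. A point of $Z$ that is not blind is a boundary point or a critical point of $f$, so there is at most one such point.

Let $y\in Z$ be blind. Some $h$ of finite energy has $h(y)=0$ and $h'(y)=1$. Hence $\sum_{x_j\in B}t_j(x_j-y)^2<\infty$ for a small rational interval $B$ around $y$. Let $T_n^B$ and $a_n$ be the total weight and the weighted mean of the visits to $B$ before block $n$. By Cauchy–Schwarz,
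$$a_n-y=o\big((T_n^B)^{-1/2}\big).$$
Let $\phi=h/(\cdot-y)$ on the slice of $y$, and $\phi=0$ elsewhere. Then $\phi(y)=1$, $\phi=0$ on $Z\setminus\{y\}$, and $\mathcal E_n(\phi)=O(T_n^B)$.

Suppose $Z$ contains another point $\tilde y$. We define a set $A_n$ that tracks it.

- If $\tilde y$ is blind, construct $\tilde a_n,\tilde\phi$ in the same way and put $A_n=\{\tilde a_n\}$.
- Otherwise, if $\tilde y$ is on the boundary, put $A_n=\{\tilde y\}$.
- Otherwise, let $A_n$ be a fixed rational interval around $\tilde y$ on which $|\phi|<1/4$ and $f(\tilde y)$ is the maximum or the minimum of $f$.

Let $\Phi_n(f)$ be the corresponding extreme value of $f$ on $A_n$, and put
$$M_n^2=\inf\{\mathcal E_n(u):u(a_n)-\max_{A_n}u>\tfrac12\},\qquad Y_n=M_n\big(f(a_n)-\Phi_n(f)\big).$$
Set $Y_n=1$ if this is undefined. Testing with $\phi$, and also with $-\tilde\phi$ in the first case, shows that $Y_n\to0$.

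There are only countably many such constructions, so fix one. Given $\mathcal F_n$, choose an admissible $u$ with $\mathcal E_n(u)\le4M_n^2$. Write $f=f^\perp+\zeta u/\mathcal E_n(u)^{1/2}$, with $\zeta$ standard normal and independent of $f^\perp$. Then $Y_n$ increases in $\zeta$ at rate at least $1/4$, so $\mathbb P(|Y_n|\le\delta)\le4\delta$. By (N), $Z$ is a.s. a single point. ∎

Let $\mathcal L$ be the event that $x_*$ is interior and not blind.

**Proposition 7.** *Almost surely on $\mathcal L$, we have $f'(x_*)=0$, $\operatorname{Var}_\infty f''(x_*)=0$ and $f''(x_*)=\mu_\infty''(x_*)<0$.*

*Proof.* First, $f'(x_*)=\mu_\infty'(x_*)=0$. Let $\bar x_n$ be the point in the slice of $x_n$ whose step size is the weighted mean of all earlier ones. Put
$$S_n=1+\sum_{j<n}t_jd_j^2,\qquad\chi_n=f'(\bar x_n)/w_n(\bar x_n).$$
Given $\mathcal F_n$, the variable $\chi_n$ is normal with unit variance. We have $(\bar x_n-x_*)^2\le S_n/T_n$, and $w_n(\bar x_n)^2\ge1/S_n$ by (3). Therefore
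$$|\chi_n|\sqrt{T_n}\lesssim S_n.\tag{7}$$
This is a pathwise form of the information argument behind the regret lower bound of Keskin and Zeevi (2014).

If $\operatorname{Var}_\infty f''(x_*)>0$, some $h$ of finite energy has a zero of order exactly two at $x_*$. Then $\sum t_jd_j^4<\infty$, so $S_n=o(\sqrt{T_n})$ and $\chi_n\to0$. By (N) this has probability zero. Hence $f''(x_*)=\mu_\infty''(x_*)\le0$, and nondegeneracy excludes equality. ∎

On $\mathcal L$ we thus have $W_n\to0$ and $d_n\asymp|f'(x_n)|$ for large $n$. Also $\operatorname{sd}_nf''(y)\to0$ as $n\to\infty$ and $y\to x_*$. Finally, there are $K\ge1$ and an interior rational interval $J_0$ around $x_*$ such that, for all large $n$,
$$x_n\in J_0\text{ maximizes }\mu_n+c_n\sigma_n,\qquad-K\le\mu_n''\le-1/K\ \text{ and }\ \sigma_n\le\tfrac12\ \text{ on }J_0.\tag{8}$$

**Proof of Theorem 3(a).** By Proposition 7 it suffices to exclude a blind interior limit. Either $p_i\to0$ or $c_i\sqrt i\to\infty$.

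*Case $p_i\to0$.* Since $\sigma_\infty(x_*)=0$, we have $q_\infty'(x_*)=w_\infty(x_*)^2>0$. All late posteriors are therefore $W$-flat on a fixed interval around $x_*$, with $W$ fixed. Also $Q_n\to0$, so Lemma 5 applies and $G_n\to0$. On $\mathcal I$, Lemma 4 gives $G_n\ne0$ for large $n$.

A standard normal $\xi$ satisfies $\mathbb E|a+\xi|^{-1/2}\le2$ for every $a$. By Lemma 5,
$$\mathbb E\big[|G_{n+1}|^{-1/2}\mid\mathcal F_n,t_n\big]\le4|b_n|^{-1/2}\lesssim(s_n^2+1/t_n)^{1/4}\,|G_n|^{-1/2}.$$
Now $s_n\to0$ and $\mathbb E[t_n^{-1/4}\mid\mathcal F_n]\to0$. After localization, $|G_n|^{-1/2}$ is a nonnegative supermartingale. It cannot tend to infinity, which contradicts $G_n\to0$.

*Case $c_i\sqrt i\to\infty$.* Since $\sum t_nd_n^2<\infty$, (4) gives $\sigma_n(x_*)\lesssim T_n^{-1/2}$. Since $\sum t_n/T_n=\infty$, along a subsequence $d_n=o(T_n^{-1/2})$, and so $s_n\lesssim T_n^{-1/2}$.

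Take $D=AT_n^{-1/2}$ with $A$ a large constant. Along the subsequence, (2) gives
$$\sigma_n(x_n\pm D)\ge DW_n-s_n-D^2\ge s_n+T_n^{-1/2}.$$
Compare the acquisition function at $x_n$ with its average at $x_n\pm D$. This gives $c_nT_n^{-1/2}\lesssim D^2\lesssim1/T_n$, a contradiction. ∎

### 4.3. Lower bound

**Proposition 8.** *Let $p_i\asymp i^{-\theta}$ with $0\le\theta<1$. Then $\limsup\lambda_nW_n^2>0$ a.s. on $\mathcal L$.*

*Proof.* Note that $\lambda_n\asymp\tau_n^{1/2}+c_n\sqrt{1+T_n}$. We work on $\mathcal L\cap\{\lambda_nW_n^2\to0\}$. Step 1 finds infinitely many states from which the optimizer can stall. Step 2 shows that it stalls from each with probability bounded below.

*Step 1: a.s. $\liminf s_n/W_n^2<\infty$.* Suppose instead that $W_n^2=o(s_n)$. Put
$$\zeta_j=\frac{f'(x_j)-\mu_j'(x_j)}{W_j},\qquad A_n=\sum_{j<n}t_jW_j^2,\qquad B_n=\sum_{j<n}t_jW_j^2\zeta_j^2.$$
By (3), $A_n\to\infty$ on every run. Let $\omega_j=\operatorname{sd}_j(f(x_j)-f(x_*))$. For large $j$, (5) and (2) give $d_j\lesssim W_j(1+|\zeta_j|)$ and $\omega_j\le d_jW_j+d_j^2$. Hence
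$$S_n+\sum_{j<n}t_j\omega_j\lesssim A_n+B_n.$$

An index with $\sigma_j(x_*)\le4\omega_j$ has $s_j\le5\omega_j$. Group the other indices $j<n$ by the integer $l$ with $2^{-l-1}<\sigma_j(x_*)\le2^{-l}$. By (3) there are $O(\log T_n)$ groups. In group $l$ we have $\omega_j\le2^{-l-2}$ and $s_j\le2^{1-l}$.

Let $E$ be group $l$ without its last index. Applying (4) at that last index gives $2^{-l-1}\le t(E)^{-1/2}+2^{-l-2}$, so $t(E)\le4^{l+2}$. These sets therefore contribute $O\big(\sum_l2^{-l}\min\{4^l,T_n\}\big)=O(\sqrt{T_n})$ to $\sum t_js_j$. Each last index contributes $t_jW_j^2\lesssim t_j\tau_j^{-1/2}\le T_n^{\theta/2+o(1)}$ to $A_n$.

Using $W_j^2=o(s_j)$, we obtain $A_n=o(\sqrt{T_n}+A_n+B_n)$. By (7),
$$Y_n:=\frac{A_n}{(A_n+B_n)(1+1/|\chi_n|)}\to0.$$
Let $N$ be the first $n$ with $A_n\ge r$, for $r=1,2,\dots$. Then
$$\frac{B_N}{A_N}\le\frac1r\sum_jt_jW_j^2\zeta_j^2\,\mathbf 1\{A_{j+1}<r\}+\zeta_{N-1}^2.$$
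The pair $(\mathcal F_j,t_j)$ determines $A_{j+1}$, and given this pair $\zeta_j$ is standard normal. So $\mathbb E[B_N/A_N]\le2$. Also $\chi_N$ is conditionally normal with unit variance. By (N), applied along these stopping times, $Y_n\to0$ has probability zero.

*Step 2: stalling.* Fix $K$ and $J_0$. In this step constants depend only on $K$, the schedule $p_i$ and $\sigma_{\rm e}$. We choose $R$ large and then $\eta$ small.

Call $n$ *regular* if (8) holds, $c_n\le\eta$ and $\lambda_nW_n^2\le\eta$. Call a regular $m$ a *start* if, with $W=W_m$ and $J=[x_m-RW,x_m+RW]$,
$$s_m\le KW^2,\qquad J\subset J_0,\qquad\operatorname{sd}_mf''\le\eta\ \text{ on }J.$$
From a start $m$, we follow
$$V_n=W^{-2}\sum_{m\le j<n}b_j^2,\qquad X_n=|G_n|/W.$$
Put $\bar X=1+2K^2$, and say that the run *escapes* when $V_n>1/8$ or $X_n>4\bar X$. We stop at the first escape or irregular index.

We first check by induction that Lemma 5 applies until we stop. On $J$ we have $\sum_{j\ge m}(g_j'')^2\le\eta^2$. If $x_m,\dots,x_{n-1}\in J$, it follows that $\sum_{m\le j<n}(g_j'(x_m)-b_j)^2\le4R^2\eta^2W^2$, and so
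$$W^2\ge w_n(x_m)^2\ge(1-2V_n-8R^2\eta^2)W^2.$$
For $y\in J$ we also have
$$\operatorname{sd}_n(f'(y)-f'(x_m))\le\eta RW,\qquad|\operatorname{Cov}_n(f(y),f''(y))|\le\eta(K+R+R^2)W^2.$$
Thus $V_n\le1/8$ implies that posterior $n$ is $W$-flat on $J$. Since $|q_n(x_m)|\le KW^3$, its pivot lies within $2KW$ of $x_m$. In particular $X_m\le\bar X$.

If we have not stopped at $n$, concavity and (5) give
$$|x_n-z_n|/K\le4\bar XW+\eta(W+2|x_n-x_m|).$$
Hence $|x_n-x_m|\lesssim W$, $s_n\lesssim W^2$ and $|Q_n|\lesssim W^3$. For large $R$, therefore, $x_n\in J$ and Lemma 5 applies. Moreover $W_n^2\ge W^2/2$, so (5) gives $|\mu_n'(x_n)|\lesssim\eta|x_n-z_n|$.

If $x_n=z_n$, then $X_n=X_{n+1}=0$ and $V$ does not change. Otherwise
$$G_n/(x_n-z_n)\in[1/(2K),2K],\qquad|Q_n|\asymp W^2|G_n|.$$

Next we compute one transition. Put $v=t_nW^4$, and suppose $V_{n+1}\le1/8$, which is decided by $(\mathcal F_n,t_n)$. From $q_{n+1}(z_n)=-g_n(z_n)g_n'(z_n)$ and flatness,
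$$\frac{z_{n+1}-z_n}{x_n-z_n}=a\,\frac{\operatorname{Cov}_n(f(z_n),f(x_n))}{s_n^2+1/t_n}\qquad\text{for some }a\in[\tfrac14,4].$$
The covariance is at most $s_n^2\lesssim W^4$. Since $q_n(z_n)=0$, Taylor's formula bounds it below by
$$\sigma_n(z_n)^2-\tfrac12\eta\,\sigma_n(z_n)(x_n-z_n)^2\ge-\eta^2(x_n-z_n)^4/16.$$
Lemma 5 and concavity now give $X_{n+1}=X_n|1+D+\nu\xi|$, where $\xi$ is standard normal and $D,\nu$ are determined by $(\mathcal F_n,t_n)$, with
$$-Cv\le D\le C\eta^2v,\qquad\min\{v,1\}\lesssim\nu^2\lesssim v.$$
If $V_{n+1}>1/8$, define $X_{n+1}$ by the same formula with $D=0$ and $\nu^2=v$. In both cases $V_{n+1}-V_n\lesssim vX_n^2$.

Put $\bar v=\tau_nW^4\lesssim\eta^2$, and let $\mathbb E_n$ denote expectation given $\mathcal F_n$. For all real $e$,
$$\sqrt{|1+e|}\le1+e/2-e^2/8+C|e|^3.$$
Together with (6), this gives, for small $\eta$,
$$\mathbb E_n\sqrt{|1+D+\nu\xi|}\le1+C\eta^2\bar v-\bar v/C+C\bar v^{3/2}\le1.$$

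Let $U_n=\sqrt{X_n}+16\sqrt{\bar X}\,V_n$ and $\Delta=U_{n+1}-U_n$. Then $\mathbb E_n\Delta\le C\bar vX_n$. With probability bounded below, $v\asymp\bar v$ and $\xi\in[-2,-1]$, in which case $\Delta\le-\sqrt{\bar vX_n}/C$. So the negative part satisfies $\mathbb E_n\Delta_-^2\gtrsim\bar vX_n$. Since $e^{-u}\ge1-u+u_-^2/2$, the stopped process $e^{-MU_n}$ is a submartingale for a large constant $M$.

We have $U_m\le\sqrt{\bar X}$, whereas $U\ge2\sqrt{\bar X}$ at an escape. The conditional probability of no escape is therefore at least
$$\delta_0=e^{-M\sqrt{\bar X}}-e^{-2M\sqrt{\bar X}}>0.$$
Without an escape, either some later index is irregular or $W_n^2\ge W^2/2$ forever.

Finally, let $E$ be the event that all $n\ge n_0$ are regular, $W_n\to0$, and there are infinitely many starts. At every start $m\ge n_0$ we have $\mathbb P(E\mid\mathcal F_m)\le1-\delta_0$. Lévy's zero–one law gives $\mathbb P(E)=0$. By Step 1, countably many such events cover $\mathcal L\cap\{\lambda_nW_n^2\to0\}$, up to a null set. ∎

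**Proof of Theorem 3(b).** If $\lambda_i$ is bounded, then $p_i\asymp1$. Since $W_n\to0$ on $\mathcal L$, Proposition 8 shows that an interior limit is blind. Given $\mathcal F_\infty$, the slope $f'(x_*)$ is then a nondegenerate normal variable, so it is a.s. nonzero. ∎

**Proof of the lower bound in Theorem 3(c).** By the proof of (a), we are on $\mathcal L$. For some rational $\delta>0$, there are infinitely many $n$ with $\lambda_nW_n^2\ge\delta$. If $\lambda_nd_n^2\to0$, then $f'(x_n)/W_n\to0$ along these stopping times. By (N), this has probability zero. ∎

### 4.4. Upper bound

We work on $\mathcal L\cap\mathcal I$ under the hypotheses of (c), and use two published results.

First, for $N$ points in a compact convex subset of $\mathbb R^d$, the Gaussian kernel matrix $\mathbf K$ satisfies $\log\det(I+\sigma_{\rm e}^{-2}\mathbf K)=O(\log^{d+1}N)$ (Srinivas et al., 2010, Theorem 5). Hence
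$$\sum_{j<n}\log(1+t_js_j^2)=O(\log^3n).\tag{9}$$

Second, let $F$ be analytic in the unit disc with $|F|\le1$. Let $I\subset[-\frac12,\frac12]$ be an interval and $E\subset I$ a measurable set. Then, for an absolute constant $C$,
$$\max_I|F|\le\big(8|I|/|E|\big)^{C\log(1/|F(1/2)F(-1/2)|)}\sup_E|F|.\tag{10}$$
This Remez inequality is what the proof of Lemma B in Nazarov, Sodin and Volberg (2003) establishes.

*Step 1: reduction to one small $W_j$.* Almost surely, for large $n$,
$$|f'-\mu_n'|\le w_n\log n\quad\text{on }\Gamma.$$
To see this, take a union bound over a grid of mesh $1/(1+T_n)$. The interpolation error is $O(1/T_n)$, while $w_n\gtrsim T_n^{-1/2}$ by (3).

At $x_n$, the bound gives $d_n\lesssim W_n\log n$, and hence $w_n(x_*)\lesssim W_n\log n$. At $x_*$, together with (5) and (8), it gives
$$d_n/K\le w_n(x_*)\log n+c_n(w_n(x_*)+2d_n).$$
Since $w_n(x_*)$ is nonincreasing,
$$d_n\lesssim W_j\log^2n\qquad\text{for all large }j\le n.\tag{11}$$

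*Step 2: the effect of the bonus.* Let $\kappa<\infty$. Put $\rho=1-Q_j^2/(s_jW_j)^2$ and $a=s_j\sqrt{1+T_j}\ge1$. We have $s_j\sigma_j''(x_j)\ge W_j^2\rho-\sqrt3s_j$, so the second-order condition at $x_j$ gives $c_jW_j^2\rho\lesssim s_j$.

Applying (2) and (3) at $y=x_j-Q_j/W_j^2$ gives
$$(1+T_j)^{-1/2}\le s_j\sqrt\rho+s_j^2/W_j^2.$$
So either $\rho\ge1/(4a^2)$ or $W_j^2\sqrt{1+T_j}\le2a^2$. In both cases $c_j\sqrt{T_j}\,W_j^2\lesssim a^3$.

Fix a small $\delta>0$. By (9) and the count of short blocks, for large $n$ some $j\in[n/2,n]$ has $t_js_j^2\le n^{\delta-1}$ and $t_j\ge\tau_jn^{-\delta}$. For this $j$ we have $a\lesssim n^\delta$. Since $\delta$ is arbitrary, (11) yields
$$d_n^2\le T_n^{\kappa-1/2+o(1)}.\tag{12}$$

*Step 3: $Q_n$ cannot collapse in one block.* We claim that a.s., for large $n$,
$$|Q_{n+1}|\ge e^{-2\log^3n}|Q_n|>0.\tag{13}$$
Positivity follows from (5) and Lemma 4. Condition on $(\mathcal F_n,t_n)$. By localization, assume (8), $T_{n+1}\le n^C$ and $c_n\le\eta:=1/(12K)$.

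Let $\Xi$ be the set of $\xi$ such that $|\xi|\le n$, $|\xi|\sup_{J_0}|g_n''|\le\eta$, and $\mu_n+\xi g_n$ has a critical point $y(\xi)\in J_0$. For $\xi\in\Xi$, concavity gives
$$|y(\xi)-x_n|\le2K\big(|b_n\xi|+c_n|Q_n|/s_n\big).$$
Hence $y(\xi)$ lies in the interval $I$ of points of $J_0$ within $n^C|Q_n|$ of $x_n$. Since $|g_n''|\le\sqrt3\,s_n|b_n/Q_n|$, we also get $|g_n'(y(\xi))-b_n|\le|b_n|/2$. Therefore
$$|y(\xi)-y(\tilde\xi)|\ge\frac{|b_n|}{4K}|\xi-\tilde\xi|\gtrsim|Q_n|\,|\xi-\tilde\xi|\qquad(\xi,\tilde\xi\in\Xi).\tag{14}$$

The function $\sigma_{n+1}^2$ is entire. Its modulus is at most the prior second moment $\mathbb E|f(y)|^2=e^{2(\operatorname{Im}y)^2}$. It is at most $1/4$ on $J_0$, and by (3) it is at least $1/2$ at distance $C\sqrt{\log n}$ from $J_0$. So within that distance, on each side of $J_0$, there is a point where $|q_{n+1}|\gtrsim(\log n)^{-1/2}$.

Map these two points affinely to $\pm\frac12$. On the corresponding disc $|q_{n+1}|\le n^C$, so (10) applies to $q_{n+1}$ with exponent $O(\log n)$. Also $|q_{n+1}(x_n)|\ge n^{-C}|Q_n|$. It follows that, for large $n$, the set
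$$E=\{y\in I:|q_{n+1}(y)|\le e^{-\log^3n}|Q_n|\}$$
has measure at most $n^{-2}|Q_n|$. By (14), the event $\{\xi_n\in\Xi,\ y(\xi_n)\in E\}$ has conditional probability $O(n^{-2})$. It therefore occurs finitely often.

On $\mathcal L$ we have $\xi_n\in\Xi$ eventually, because $\mu_n\to\mu_\infty$ in $C^2$. By (5) and (8), $|x_{n+1}-y(\xi_n)|\le n^C|Q_{n+1}|$. Since $q_{n+1}$ is 3-Lipschitz, (13) follows.

*Step 4: the effect of the coin.* Fix a small $\delta>0$. Call $j$ *active* if
$$t_jW_j^4\ge j^\delta\qquad\text{and}\qquad t_js_j^2\le j^{-\delta}.$$
For a large active $j$, put $W=W_j$ and $J=[x_j-W,x_j+W]$. Then $s_j=o(W^2)$, $b_j^2\le j^{-\delta}W^2$, and $\operatorname{sd}_jf''=o(1)$ on $J$. So posteriors $j$ and $j+1$ are $W$-flat on $J$.

Since $|\xi_j|\le\log j$ eventually, (1), (5) and (8) give $x_{j+1}-x_j=o(W)$. Thus $Q_j$ and $Q_{j+1}$ are both $o(W^3)$, and Lemma 5 applies at both indices. It gives
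$$|Q_{j+1}|\gtrsim W^2|G_{j+1}|\gtrsim W^2\sqrt{t_j}\,|Y_j|\,|Q_j|\ge j^{\delta/2}|Y_j|\,|Q_j|.$$
Here $Y_j$ is $G_{j+1}$ divided by its conditional standard deviation; put $Y_j=\xi_j$ where this is undefined. Each $Y_j$ is conditionally normal with unit variance, so a.s. only $O(n^{1-\delta/3})$ indices $j\le n$ have $|Y_j|<j^{-\delta/3}$. Every other large active block at least doubles $|Q|$.

Suppose that $\tau_jW_j^4\ge n^{2\delta}$ for all $j\in[n^{1-\delta},n]$. By (9) and the count of short blocks, all but $O(n^{1-\delta/3})$ of the first $n$ blocks then double $|Q|$. Using (13) for the rest,
$$\log|Q_n|\ge n\log2-O(n^{1-\delta/3}\log^3n).$$
For large $n$ this contradicts $|Q_n|\le1$.

Hence some $j\in[n^{1-\delta},n]$ has $W_j^4\lesssim n^{2\delta}\tau_n^{-(1-\delta)}$. Since $\delta$ is arbitrary, (11) gives $d_n^2\le T_n^{-\theta/2+o(1)}$. Together with (12) and $T_{n+1}\asymp T_n$, this proves the upper bound in (c) and completes the proof of Theorem 3. ∎

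## 5. Results

Table 1 applies Theorem 3 to the published algorithm and to three variants of it.

**Table 1.** Almost sure behavior on $\mathcal I$.

| Schedule | $p_i$ | $c_i$ | Limiting step size | Error |
|---|---|---|---|---|
| Published | $\asymp i^{-1/2}$ | $\asymp i^{-1/2}\log i$ | local maximizer | exponent exactly $1/8$ |
| No bonus | $\asymp i^{-1/2}$ | $0$ | local maximizer | exponent exactly $1/8$ |
| No coin | $1$ | $\asymp i^{-1/2}\log i$ | local maximizer | $\gtrsim(\log i)^{-1/2}$ infinitely often |
| Neither | $1$ | $0$ | not stationary | slope does not vanish |

**The event $\mathcal I$ has positive probability.** Suppose the first two blocks use prescribed points with different step sizes, one of them an interior point $y$. For any $A$, with positive probability $\mu_2$ is uniformly within 1 of $Ak(\cdot,y)$. The difference $\mu_\infty-\mu_2$ is conditionally centered, with variance at most 1 at every point. For large $A$, Chebyshev's inequality shows that $\mu_\infty(y)$ exceeds all the finitely many boundary values with positive probability.

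For the published schedule, the same argument needs only an interior $\gamma_1$. A run whose step size never changes has a blind limit by (3), and the second case in the proof of (a) excludes this.

**Adapting less often is more accurate.** As $\theta\to1$, the exponent approaches $1/4$, even with no bonus. No rule can exceed $1/4$. Indeed, (7) holds for any rule that converges to an interior critical point, and with (N) it excludes an error of $o(i^{-1/4})$.

**The optimum need not be global.** If the exponent is positive, then $(\cdot-x_*)^rk(\cdot,x_*)$ has finite energy for large $r$. So $\sigma_\infty(y)>0$ at every point $y$ with a different step size. Given the entire infinite run, $f(y)>f(x_*)$ therefore still has positive probability.

## 6. Discussion and Conclusion

Diminishing adaptation is usually imposed to keep a sampler valid (Roberts and Rosenthal, 2007; Chimisov et al., 2018). We have shown that it also keeps this optimizer learning. Holding the parameter fixed for long stretches destabilizes the states in which a greedy rule would stall. At the level of exponents, adapting with probability $p_i$ is worth an exploration weight of $(ip_i)^{-1/2}$. In the published algorithm this is $i^{-1/4}$, far larger than its actual weight.

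The result has three limitations.

- It concerns the model on which the tuning rule is built, with $f$ drawn from the prior and independent Gaussian noise. Rewards computed from an HMC chain satisfy this only approximately.
- It treats the step size as continuous, whereas Wang et al. suggest a fine grid. On a fixed grid the parameter is eventually constant, since $f$ is constant on the limit set and a.s. has no ties. Continued learning thus requires continuous maximization or a grid that is refined over time.
- It gives no optimality in $L$, and none for limits on the boundary.

Within this setting, Theorem 3 identifies what infinite adaptation achieves: a locally optimal step size, approached with exponent $1/8$ under the published schedule.
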